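# The Jittering Kernel Chooses the Optimality Criterion in Online Bayesian Experimental Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under an exact posterior, greedy maximization of the expected information gain (EIG) is asymptotically D-optimal. Online methods for partially observed dynamical systems replace the posterior by a nested particle filter, whose parameter particles receive a small random perturbation, or jitter, at every step. We ask which design such a method settles on. The answer depends on the jitter, even as its size tends to zero. For strongly mixing state-space models, we prove that the closed loop of filter, EIG estimator and design choice follows a Riccati equation over long horizons. This equation is mirror descent on the dual of an optimal design problem. A fixed jitter covariance proportional to $Q$ yields the criterion $\operatorname{tr}\,(Q^{1/2}FQ^{1/2})^{1/2}$ of the Fisher information $F$. The resulting design depends on the units of the parameters and can have arbitrarily low D-efficiency. Making the jitter a suitable power of the particle covariance yields D-optimality, A-optimality, or any Kiefer criterion of finite order $p<1$, with no change to the utility.

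## 1 Introduction

Sequential Bayesian experimental design (BED) usually selects each experiment by maximizing the expected information gain (EIG) about a parameter $\theta$ (Lindley, 1956). For exact posteriors and conditionally independent observations, the long-run outcome is known. The designs become D-optimal, meaning that they maximize the determinant of the Fisher information (Paninski, 2005; Kujala, 2016).

Exact posteriors are rarely available for partially observed dynamical systems. Pérez-Vieites et al. (2025) therefore estimate the EIG from a nested particle filter (NPF; Crisan and Míguez, 2018) with $M$ parameter particles and $N$ state particles for each of them. Their method, BAD-PODS, has constant cost per step and is intended for long horizons. It keeps the parameter particles diverse by adding Gaussian jitter, with variance of order $M^{-3/2}$ in their experiments. Their consistency theorem concerns a fixed time, at which the jitter is asymptotically negligible.

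We ask *which design this algorithm settles on when it is left to run*. Jitter of standard deviation $\varepsilon$ stops the particle cloud from shrinking after about $1/\varepsilon$ steps. From then on, the kernel shapes the cloud, and the shape of the cloud determines the ranking of the designs. Reducing $\varepsilon$ postpones this effect without weakening it.

**Contributions.** We prove (i) a *long-horizon limit theorem* for the finite NPF and its EIG estimator, started from a fixed prior and with designs that depend on the particles; (ii) a *correspondence between jittering kernels and optimality criteria*, which identifies the criterion of the existing algorithm and gives kernels for D- and A-optimality; and (iii) a *sharp efficiency bound* for fixed kernels. In a two-group example, rescaling one parameter by a factor of ten moves the allocation from 50:50 to about 99:1 and loses four fifths of the D-efficiency.

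## 2 Background

### 2.1 State-Space Models (SSMs) and Design Criteria

Consider the model
$$x_t\sim f(\cdot\mid x_{t-1},\theta,\xi_t),\qquad y_t\sim g(\cdot\mid x_t,\theta,\xi_t),$$
with $x_0\sim p(x_0)$, prior density $p_0$ on $\mathbb R^d$ and true parameter $\theta_\star$. The design $\xi_t$ lies in a prescribed nonempty subset $\Omega_t$ of a finite set $\Omega$.

Let $L_t(y\mid\theta,\xi)$ be the density of $y_t$ given $\theta$, the history $h_{t-1}=(\xi_{1:t-1},y_{1:t-1})$ and $\xi_t=\xi$. The conditional Fisher information and its average along a run are
$$F_t(\xi)=\int\frac{\nabla_\theta L_t\,\nabla_\theta L_t^\top}{L_t}(y\mid\theta_\star,\xi)\,dy,\qquad \bar F_T=\frac1T\sum_{t\le T}F_t(\xi_t).$$
The matrix $\bar F_T$ measures the quality of the collected data for any later analysis.

Up to monotone transformations, the criteria of Kiefer (1974) are $\Phi_p(F)=\operatorname{tr}(F^p)/p$ for $p<1$, with $\Phi_0=\log\det$. D-optimality is the case $p=0$, and A-optimality is $p=-1$.

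### 2.2 Online Design with Nested Particle Filters (NPFs)

The particles $\theta_0^m$ and $x_0^{m,n}$, for $m\le M$ and $n\le N$, are drawn independently from the priors. Write $\mu_t$, $\hat\theta_t$ and $\Sigma_t$ for the empirical distribution, mean and covariance of the $\theta_t^m$. To *jitter* a particle at step $t$ is to add an independent $\mathcal N(0,\varepsilon^2Q_t)$ vector. Step $t$ has three stages.

1. **Design.** For each $\xi\in\Omega_t$, independently draw $\tilde x^{m,n},\ddot x^{m,n}\sim f(\cdot\mid x_{t-1}^{m,n},\theta_{t-1}^m,\xi)$, and then $\tilde y^{m,n}\sim g(\cdot\mid\tilde x^{m,n},\theta_{t-1}^m,\xi)$. Jitter $\theta_{t-1}^m$ to $\dot\theta^m$ and draw $\dot x^{m,n}\sim f(\cdot\mid x_{t-1}^{m,n},\dot\theta^m,\xi)$. Put
$$\hat L^m=\frac1N\sum_n g(\cdot\mid\ddot x^{m,n},\theta_{t-1}^m,\xi),\quad \dot L^m=\frac1N\sum_n g(\cdot\mid\dot x^{m,n},\dot\theta^m,\xi),\quad \hat Z=\frac1M\sum_m\dot L^m.$$
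Choose $\xi_t$ to maximize
$$\hat{\mathcal I}_t(\xi)=\frac1{MN}\sum_{m,n}\log\frac{\hat L^m(\tilde y^{m,n})}{\hat Z(\tilde y^{m,n})}.$$
2. **Prediction.** Jitter $\theta_{t-1}^m$ afresh to $\bar\theta_t^m$ and draw $\bar x_t^{m,n}\sim f(\cdot\mid x_{t-1}^{m,n},\bar\theta_t^m,\xi_t)$. Put $\bar L_t^m=N^{-1}\sum_n g(\cdot\mid\bar x_t^{m,n},\bar\theta_t^m,\xi_t)$.
3. **Update.** Observe $y_t$. For each $m$, resample the states with weights $g(y_t\mid\bar x_t^{m,n},\bar\theta_t^m,\xi_t)$. Then resample the parameters, together with their states, with weights $\bar L_t^m(y_t)$. Resampling is multinomial.

This is BAD-PODS with exhaustive search over designs. Pérez-Vieites et al. (2025) call it the oracle version and use it as the benchmark for their gradient-based search.

## 3 Main Results

We assume that $f$ and $g$ are smooth in $\theta$ and bounded above and below, and that every allowed design sequence identifies $\theta_\star$. Appendix A states the conditions, which are in force throughout. The scaling is
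$$\varepsilon=M^{-\beta},\qquad 0<\beta<\min(1,2/d),\qquad N\varepsilon/\log M\to\infty. \tag{1}$$
It includes $\beta=3/4$, $N=M$ and $d=2$, the values in all three experiments of Pérez-Vieites et al. (2025).

The horizon is $T=\lfloor S/\varepsilon\rfloor$. The symbols $o_P$ and $O_P$ refer to $M\to\infty$ with $S$ fixed. We say that $X\to x$ *in the long run* if $\lim_{S\to\infty}\limsup_{M\to\infty}\mathbb P(|X-x|>\delta)=0$ for every $\delta>0$.

### 3.1 Long-Horizon Limit of the NPF

For $\tau\in(\varepsilon(t-1),\varepsilon t]$, set $F(\tau)=F_t(\xi_t)$ and $Q(\tau)=Q_t$. Define $J$ and $P=J^{-1}$ along the run by
$$\dot J=F(\tau)-JQ(\tau)J,\qquad J(0)=0. \tag{2}$$

**Theorem 3.1.** *Fix $0<\delta<S$. The following hold uniformly over $\delta/\varepsilon\le t\le T$.*

*(i) We have $\hat\theta_t-\theta_\star=O_P(\sqrt\varepsilon)$ and $\Sigma_t=\varepsilon P(\varepsilon t)+o_P(\varepsilon)$. The 2-Wasserstein distance from $\mu_t$ to $\mathcal N(\hat\theta_t,\varepsilon P(\varepsilon t))$ is $o_P(\sqrt\varepsilon)$.*

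*(ii) For all $\xi\in\Omega_t$,*
$$\hat{\mathcal I}_t(\xi)=\frac\varepsilon2\operatorname{tr}\big(P(\varepsilon t)F_t(\xi)\big)+o_P(\varepsilon).$$

The usual analysis of a particle filter conditions on the data and propagates each sampling error through the later likelihoods. That argument is unavailable here, because later designs depend on the sampling errors. Appendix B instead localizes the particles with supermartingales and identifies the limit path by path.

### 3.2 The Criterion of a Jittering Kernel

Fix $Q\succ0$. Let $q$ be a continuous function on $[0,\infty)$, bounded above and away from zero, such that $q(x)/x^2$ is strictly decreasing. Applying $q$ to eigenvalues, take
$$Q_t=Q^{1/2}\,q\big(Q^{-1/2}\Sigma_{t-1}Q^{-1/2}/\varepsilon\big)\,Q^{1/2}. \tag{3}$$
The fixed kernel of BAD-PODS is the case $q\equiv1$. Define
$$R(x)=\int_x^\infty\frac{q(v)}{v^2}\,dv,\qquad \psi(\lambda)=\inf_{x>0}\{\lambda x+R(x)\},\qquad \Psi(F)=\operatorname{tr}\psi(Q^{1/2}FQ^{1/2}).$$
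The derivative $\psi'$ is the inverse function of $x\mapsto q(x)/x^2$. Hence $\Psi$ is increasing and strictly concave.

Divide time into consecutive blocks of length $b$, where $\varepsilon b\to0$. Let $\mathcal K_i$ be the convex hull of the matrices $b^{-1}\sum_{t\in\text{block }i}F_t(\xi_t')$ with $\xi_t'\in\Omega_t$, each $F_t$ being evaluated at the realized history. This is the set of information matrices that were on offer during block $i$.

**Theorem 3.2.** *For the kernel (3), there is a constant $C$ such that for every $S\ge2$,*
$$\Psi(\bar F_T)\ \ge\ \frac1{\lfloor T/b\rfloor}\sum_{i\le T/b}\ \max_{F\in\mathcal K_i}\Psi(F)\ -\ \frac CS\ -\ o_P(1).$$

The proof, in Appendix C, rests on the following observation. For $Q=I$, equation (2) is asymptotically mirror descent on the convex loss $P\mapsto\max_\xi\operatorname{tr}(PF_t(\xi))+\operatorname{tr}R(P)$, with mirror map $-\log\det P$. Minimizing this loss is dual to maximizing $\Psi$.

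### 3.3 Limiting Designs

Call the model *refreshed* if $f$ does not depend on $x_{t-1}$ and $\Omega_t$ is periodic. Then $F_t(\xi)$ does not depend on the history. With $b$ equal to the period, all the sets $\mathcal K_i$ equal one set $\mathcal K$, the classical set of attainable information matrices.

For $p<1$ and $\kappa>1$, define the clipped power
$$q_p(x)=\big(\min\{\kappa,\max\{x,1/\kappa\}\}\big)^{(1-2p)/(1-p)}.$$

**Corollary 3.3.** *In a refreshed model, $\bar F_T$ converges in the long run to the unique maximizer $F^\star$ of $\Psi$ on $\mathcal K$. If $q=q_p$ and $\kappa$ is large enough, then $F^\star$ maximizes $\Phi_p(Q^{1/2}FQ^{1/2})$.*

Three cases are of particular interest.

| Jitter covariance, before clipping | Long-run criterion |
|---|---|
| $\varepsilon^2Q$ (BAD-PODS) | maximize $\operatorname{tr}\,(Q^{1/2}FQ^{1/2})^{1/2}$ |
| $\varepsilon\,\Sigma_{t-1}$ | maximize $\det F$ |
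| $\varepsilon^{1/2}\,\Sigma_{t-1}^{3/2}$ | minimize $\operatorname{tr}F^{-1}$ |

When the latent state persists, a design also changes the information on offer later, and a one-step rule ignores this. Choosing designs in batches recovers the same criteria. Treat $b$ consecutive steps as one step of an SSM with design set $\Omega^b$, and run the algorithm on that model. Let $\mathcal K^{(b)}$ be the convex hull of the Fisher informations of $y_{1:b}$ under fixed sequences $\xi_{1:b}$, divided by $b$.

**Proposition 3.4.** *Let $\Omega_t=\Omega$, and let $F_b^\star$ maximize $\Phi_p(Q^{1/2}FQ^{1/2})$ on $\mathcal K^{(b)}$. There is a constant $C$ with the following property. For every sufficiently large $b$, the batched algorithm with $q=q_p$, and with $\kappa$ and then $S$ large enough, satisfies*
$$\mathbb P\big(\|\bar F_T/b-F_b^\star\|\le Cb^{-1/4}\big)\to1.$$

The proof is in Appendix D.

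### 3.4 The Cost of a Fixed Kernel

**Proposition 3.5.** *Consider a refreshed model with $Q_t=Q$.*

*(i) If $F$ maximizes $\operatorname{tr}(P^\circ F)$ on $\mathcal K$ for some $P^\circ\succ0$, then the choice $Q=P^\circ FP^\circ$ gives $F^\star=F$.*

*(ii) If $\lambda_1,\dots,\lambda_d$ are the eigenvalues of $QF^\star$, then the D-efficiency satisfies*
$$\Big(\frac{\det F^\star}{\max_{\mathcal K}\det F}\Big)^{1/d}\ \ge\ \frac{\prod_j\lambda_j^{1/(2d)}}{d^{-1}\sum_j\lambda_j^{1/2}}.$$

*(iii) In the long run,*
$$\frac1{\varepsilon T}\sum_{1/\varepsilon\le t\le T}\hat{\mathcal I}_t(\xi_t)\to\frac12\operatorname{tr}\,(Q^{1/2}F^\star Q^{1/2})^{1/2}.$$

By (i), tuning the jitter constants can produce the optimum of any differentiable criterion with positive definite gradient. Section 5 shows that (ii) can hold with equality at arbitrarily small values. By (iii), the total estimated EIG grows linearly in time, whereas the true total grows at most logarithmically (Kujala, 2016, Lemma 2.9). Its slope is the kernel's own criterion, so this total cannot be used to detect the loss in (ii).

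## 4 Related Work

The link between greedy design and D-optimality goes back to Wynn (1970). Paninski (2005) and Kujala (2016) established it for the exact EIG, and our Lemma B.3 is a particle version of their quadratic expansion. Our results show that their conclusion fails for an approximation whose error vanishes at each fixed time, and they identify what replaces it.

Crisan and Míguez (2018) analyze the NPF at fixed times. Crisan and Míguez (2017) give time-uniform bounds for a given observation sequence, assuming that the parameter posterior forgets its initial condition uniformly. Ionides et al. (2015) use a small-perturbation limit to study iterated filtering. Chen et al. (2024) prove consistency of ideal filters with vanishing artificial dynamics, leaving open how the particle error grows in time. These results do not cover designs that depend on the particles.

For fixed inputs, the steady-state relation $PFP=Q$ is classical in the tracking of slowly varying parameters (Benveniste et al., 1990; Ljung and Gunnarsson, 1990). Lewi et al. (2009) allow random-walk parameters in information-based design, and Le Ny et al. (2011) study convex relaxations of Kalman filter scheduling. Kernels scaled by the particle covariance are standard (Liu and West, 2001). We are not aware of earlier work that relates the kernel to a design criterion.

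Our proofs borrow the contraction argument for mixing filters (Le Gland and Mevel, 2000; Del Moral and Guionnet, 2001), the pathwise form of the Zakai equation (Clark, 1978), design duality (Pukelsheim, 1993) and the mirror descent inequality (Nemirovski and Yudin, 1983). Allen-Zhu et al. (2021) use regret bounds for a different design problem, the rounding of fractional designs.

## 5 Example: Two-Group Testing

**Setup.** The state consists of two signs, drawn independently at each step with means $\frac12\tanh(a_1\theta_1)$ and $\frac12\tanh(a_2\theta_2)$. The constants $a_j>0$ only set the units of the parameters. Design $\xi\in\{1,2\}$ tests group $\xi$ with probability $1-\alpha$ and the other group with probability $\alpha>0$. The observation is the tested group and its sign, which is flipped with probability $1/4$. The prior is uniform on a square centred at $\theta_\star=0$.

All assumptions hold. If a fraction $w\in[\alpha,1-\alpha]$ of the tests goes to group 1, the information is
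$$F=\tfrac1{16}\operatorname{diag}\big(wa_1^2,\,(1-w)a_2^2\big).$$

**Results.** The D-optimal allocation is $w=1/2$ in any units, and the kernel $q_0$ attains it. Isotropic fixed jitter maximizes $a_1\sqrt w+a_2\sqrt{1-w}$. For small enough $\alpha$, this gives
$$w^\star=\frac{a_1^2}{a_1^2+a_2^2},\qquad\text{D-efficiency}=\frac{2a_1a_2}{a_1^2+a_2^2}.$$
The efficiency equals the bound in Proposition 3.5(ii) and can be arbitrarily small.

For $a_1=10a_2$ and $\alpha\le1/101$, group 1 receives $100/101$ of the tests and the efficiency is $20/101$. Proposition 3.5(iii) also applies to strict alternation between the two designs, by taking each $\Omega_t$ to be a singleton. The total estimated EIG grows about 29% faster under the greedy rule than under alternation, although alternation is five times as efficient.

## 6 Conclusions

In online BED with an NPF, the jittering kernel determines which function of the Fisher information is optimized over long horizons. A fixed kernel gives a unit-dependent version of $\Phi_{1/2}$. A kernel proportional to the particle covariance restores D-optimality, at the cost of one covariance computation and one $d\times d$ eigendecomposition per step.

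Our limits take $M\to\infty$ before $S\to\infty$, so they do not describe infinite horizons at fixed $M$. We do not treat gradient-based design search, or the exponent $\beta=3/4$ when $d\ge3$. The mixing assumption also excludes the three simulation models of Pérez-Vieites et al. (2025). For persistent states without batching, we prove the inequality of Theorem 3.2 and do not claim that the design converges.

## Impact Statement

This work is theoretical. It indicates that the jittering kernel should be reported as part of an adaptive experiment's protocol, since it can change how measurements are allocated between groups.

## Appendix A. Assumptions

Write $L_t^\theta=L_t(\cdot\mid\theta,\xi_t)$.

**Assumption A.1 (Mixing and smoothness).** The state and observation spaces are compact, possibly finite, subsets of Euclidean spaces, with reference probability measures $dx$ and $dy$. The densities $f$ and $g$ take values in $[c_0,1/c_0]$ for some $c_0>0$. They are uniformly Lipschitz in their first argument and are $C^3$ in $\theta\in\mathbb R^d$, with uniformly bounded derivatives.

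**Assumption A.2 (Prior).** The density $p_0$ is bounded, and is continuous and positive at $\theta_\star$. Its support lies in the interior of a closed ball $\Theta$.

**Assumption A.3 (Identifiability).** There are $c_1>0$ and $t_0\ge1$ such that, for every history with $\xi_s\in\Omega_s$, every $t\ge0$ and every $\theta\in\Theta$,
$$\sum_{s=t+1}^{t+t_0}\mathrm{KL}(L_s^{\theta_\star}\,\|\,L_s^\theta)\ge c_1|\theta-\theta_\star|^2.$$

**Assumption A.4 (Jitter).** The scaling (1) holds. The matrix $Q_t$ is determined before step $t$, and its eigenvalues lie in a fixed compact subset of $(0,\infty)$.

Assumption A.3 allows individual designs to be singular, for instance when the sets $\Omega_t$ periodically reserve steps for designs that jointly identify $\theta_\star$. Letting $\theta\to\theta_\star$ in it gives
$$\sum_{s=t+1}^{t+t_0}F_s(\xi_s)\succeq2c_1I. \tag{4}$$

## Appendix B. Proof of Theorem 3.1

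Translate so that $\theta_\star=0$. All times satisfy $t\le T$. Constants $c,C$ do not depend on $M$, but in this appendix they may depend on $S$. Put
$$\eta=\sqrt{\log M}\,(N^{-1/2}+\varepsilon).$$
By (1), $\eta=o(\sqrt\varepsilon)$.

Let $\mathcal F_t$ be generated by the observations and the algorithm's draws through step $t$. Let $\mathcal G_t$ add stages 1 and 2 of step $t$ to $\mathcal F_{t-1}$. The algorithm sees the true states only through the observations, so $y_t$ has density $L_t^0$ given $\mathcal G_t$.

### B.1 Inner Filters and the EIG Estimator

**Lemma B.1.** *The $\theta$-derivatives of $L_t$ of order at most three are bounded, uniformly over times and histories.*

*Proof.* Up to a term constant in $x$, the log predictive density $\ell_t(x)$ of $x_t$ obeys
$$\ell_{t+1}(x')=\log\int e^{\ell_t(x)+a_t(x,x')}dx,\qquad e^{a_t(x,x')}=g(y_t\mid x,\theta,\xi_t)f(x'\mid x,\theta,\xi_{t+1}). \tag{5}$$
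The Markov kernel $\mathsf B(x',dx)\propto e^{\ell_t+a_t}dx$ dominates $c_0^2$ times a probability measure that does not depend on $x'$. It therefore contracts oscillations by the factor $1-c_0^2$. Since $\mathsf B$ is the derivative of (5) with respect to $\ell_t$, the map (5) contracts the oscillation of differences by the same factor.

A $\theta$-derivative of order $k\le3$ satisfies $\partial^k\ell_{t+1}=\mathsf B\partial^k\ell_t+\mathsf B\partial^ka_t+E_k$. Here $E_k$ is a sum of joint cumulants, of order at least two, of lower derivatives of $\ell_t+a_t$. It is bounded in terms of their oscillations. Induction on $k$ gives $\sup_t\operatorname{osc}\partial^k\ell_t<\infty$. The claim follows from $L_t=\int ge^{\ell_t}dx/\int e^{\ell_t}dx$. ∎

Let $r_t^m(x\mid\xi)=N^{-1}\sum_nf(x\mid x_{t-1}^{m,n},\theta_{t-1}^m,\xi)$. The densities of the pseudo-observations $\tilde y^{m,n}$, averaged over $n$, equal $\tilde L^m=\int r_t^m(x\mid\xi)g(\cdot\mid x,\theta_{t-1}^m,\xi)\,dx$.

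**Lemma B.2.** *With probability tending to one, for all $t$, $m$ and $\xi$, the functions $\hat L^m$, $\dot L^m$ and $\tilde L^m$ are uniformly within $C\eta$ of $L_t(\cdot\mid\theta_{t-1}^m,\xi)$, and*
$$\|\bar L_t^m-L_t^{\bar\theta_t^m}\|_\infty\le C\eta. \tag{6}$$

*Proof.* Each initialization, propagation or inner resampling draws $N$ conditionally independent states. Consider the averages over these states of $g(y\mid\cdot)$, $f(x'\mid\cdot)$ and their product, at the current parameter and for all designs. Apply Hoeffding's inequality on an $\varepsilon$-net of pairs $(x',y)$, and use the Lipschitz bound between net points. The number of events is polynomial in $M$. Hence, with probability tending to one, all these averages are uniformly within $C\eta$ of their conditional means. By the Gaussian tail bound, we may also assume that all jitters have norm at most $C\eta$.

Let $e_t$ be the largest oscillation, over $m$ and $\xi$, of the log ratio of $r_t^m$ to the exact predictive density at $\theta_{t-1}^m$. On the event above, $e_1\le C\eta$. If particle $m$ descends from particle $i$ at step $t$, then $\log r_{t+1}^m$ is within $C\eta$ in oscillation of the image of $\log r_t^i(\cdot\mid\xi_t)$ under (5) at $\bar\theta_t^i$. By the proof of Lemma B.1, moving from $\theta_{t-1}^i$ to $\bar\theta_t^i$ changes the exact $\ell_t$ by at most $C\eta$ in oscillation. Thus
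$$e_{t+1}\le(1-c_0^2)e_t+C\eta,$$
and $e_t\le C\eta$ for all $t$. Integrating against $g$ and using the bounds on the averages proves the lemma. ∎

**Lemma B.3.** *Let $\sigma^4=\mu_{t-1}(|\theta|^4)$. With probability tending to one, for all $t$ and $\xi$,*
$$\big|\hat{\mathcal I}_t(\xi)-\tfrac12\operatorname{tr}(\Sigma_{t-1}F_t(\xi))\big|\le C(\eta^2+\eta\sigma+\sigma^3+\sigma^4).$$

*Proof.* Condition on $\mathcal F_{t-1}$ and on the draws defining $\hat L^m$ and $\hat Z$. When these satisfy Lemma B.2, the $(m,n)$ term of $\hat{\mathcal I}_t$ is bounded by $C(|\theta_{t-1}^m|+\sigma+\eta)$. By Hoeffding's inequality, outside an event of probability $M^{-2}$, the estimator is within $C\eta(\sigma+\eta)$ of its conditional mean
$$\frac1M\sum_m\big[\mathrm{KL}(\tilde L^m\|\hat Z)-\mathrm{KL}(\tilde L^m\|\hat L^m)\big].$$
The second divergence is $O(\eta^2)$. Write $L=L_t(\cdot\mid0,\xi)$. For densities $v,v'$ with values in $[c_0,1/c_0]$,
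$$\mathrm{KL}(v\|v')=\frac12\int\frac{(v-v')^2}{L}\,dy+O\big(\|v-L\|_\infty^3+\|v'-L\|_\infty^3\big).$$
Moreover, $\tilde L^m-\hat Z=(\theta_{t-1}^m-\hat\theta_{t-1})^\top\nabla_\theta L+O(\eta+|\theta_{t-1}^m|^2+\sigma^2)$. Substitute, average over $m$, and take a union bound over $t$ and $\xi$. ∎

From now on, replace $\bar L_t^m$ by $L_t^{\bar\theta_t^m}$ whenever (6) fails. This modification is $\mathcal G_t$-measurable and changes the run with probability tending to zero. It makes (6) hold surely.

### B.2 Concentration of the Parameter Particles

Define the weights and the unnormalized particle measure by
$$W_t^m=\frac{\bar L_t^m(y_t)}{L_t^0(y_t)},\qquad\gamma_t=\Big(\prod_{s\le t}\frac1M\sum_mW_s^m\Big)\mu_t.$$
Because $\bar L_t^m$ is a probability density, $\mathbb E[W_t^m\mid\mathcal G_t]=1$ exactly. For a function $\phi$ determined by $\mathcal G_t$ and $y_t$, multinomial resampling gives
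$$\mathbb E[\gamma_t(\phi)\mid\mathcal G_t,y_t]=\frac{\gamma_{t-1}(1)}M\sum_mW_t^m\phi(\bar\theta_t^m). \tag{7}$$
If $|\nabla v|^2+\|\nabla^2v\|\le\Gamma\le\varepsilon^{-2}$ everywhere, Taylor's formula gives
$$\mathbb E\,e^{v(\theta+\zeta)}\le(1+C\varepsilon^2\Gamma)e^{v(\theta)},\qquad\zeta\sim\mathcal N(0,\varepsilon^2Q_t). \tag{8}$$
Let $\rho_t$ be the image of $\varepsilon^{-d/2}\gamma_t$ under $u=\theta/\sqrt\varepsilon$.

**Lemma B.4.** *(a) $\sup_t\rho_t(e^{-|u|})=O_P(1)$.*

*(b) With probability tending to one, $\gamma_t(1)\le t^{-d/2}\log^5M$ for all $t\ge1$.*

*(c) For every $\delta>0$, $\sup_{t\ge\delta/\varepsilon}\rho_t(1+|u|^4)=O_P(1)$.*

*Proof.* Take $v=-(1+|\theta|^2/\varepsilon)^{1/2}$. By (7) and (8), $(1+C\varepsilon)^{-t}\gamma_t(e^v)$ is a nonnegative supermartingale with initial mean $O(\varepsilon^{d/2})$. The maximal inequality gives (a).

Repeat the argument with $v=(1+|\theta-\theta_c|^2/\varepsilon)^{1/2}$, where $\theta_c$ is the centre of $\Theta$. Since the prior is supported in a smaller concentric ball,
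$$\sup_t\gamma_t\big(1_{\Theta^c}(1+|\theta|^4)\big)=O_P(e^{-c/\sqrt\varepsilon}).$$
It remains to control the mass inside $\Theta$. Set
$$k_t(\theta,y)=\frac1{L_t^0(y)}\int_0^1(\nabla_\theta L_t)(y\mid r\theta,\xi_t)\,dr,\qquad\bar k_t(\theta)=\int k_t(\theta,y)L_t^\theta(y)\,dy.$$
Both functions are bounded, with two bounded $\theta$-derivatives. We have $\int k_tL_t^0\,dy=0$ and $\theta^\top k_t=L_t^\theta/L_t^0-1$. Therefore
$$\theta^\top\bar k_t(\theta)=\chi^2(L_t^\theta\|L_t^0)\ge c\,\mathrm{KL}(L_t^0\|L_t^\theta). \tag{9}$$

Fix $1\le n\le2T$ and put $U_n=n^{-1/2}\sup_{t\le n,\,\theta\in\Theta}|\sum_{s\le t}k_s(\theta,y_s)|$. By Azuma's inequality, the normalized sums have sub-Gaussian increments in the metric $|\theta-\theta'|+(|t-t'|/n)^{1/2}$. The diameter and entropy integral of this metric are bounded uniformly in $n$. Dudley's inequality in tail form (Vershynin, 2018, Section 8.1) then gives $\mathbb P(U_n>C+x)\le Ce^{-cx^2}$, so $\mathbb Ee^{U_n}\le C$.

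Let $D_t(\theta)=\sum_{s\le t}[\bar k_s(\theta)-k_s(\theta,y_s)]$. For a constant $a>0$ and each of the $2d$ signed coordinate vectors $\mathbf e$, define
$$\phi_t^{\mathbf e}(\theta)=\exp\Big(\mathbf e^\top D_t(\theta)/\sqrt n-a\sqrt{1+n|\theta|^2}\Big),\qquad t\le n.$$
Inequality (8) applies to this function with $\Gamma=Cn$. By (6), at $\theta=\bar\theta_t^m$,
$$\mathbb E\Big[W_t^m\frac{\phi_t^{\mathbf e}(\theta)}{\phi_{t-1}^{\mathbf e}(\theta)}\,\Big|\,\mathcal G_t\Big]=\int\bar L_t^m(y)\,e^{\mathbf e^\top(\bar k_t(\theta)-k_t(\theta,y))/\sqrt n}\,dy\le1+\frac{C\eta}{\sqrt n}+\frac Cn.$$
Since $\varepsilon^2n+\eta/\sqrt n\le C/n$, the process $(1+C/n)^{-t}\gamma_t(\phi_t^{\mathbf e})$ is a supermartingale. Its initial mean is $O(n^{-d/2})$. Hence $V_n=n^{d/2}\sup_{t\le n}\sum_{\mathbf e}\gamma_t(\phi_t^{\mathbf e})$ satisfies $\mathbb P(V_n>K)\le C/K$.

For $\theta\in\Theta$ and $\max(t_0,n/2)\le t\le n$, Assumption A.3 and (9) give $|D_t(\theta)|/\sqrt n\ge c\sqrt n|\theta|-U_n$. Choosing $a=c/(2\sqrt d)$, we obtain
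$$\gamma_t\big(1_\Theta\,e^{a\sqrt n|\theta|}\big)\le e^{a+U_n}V_n\,n^{-d/2}. \tag{10}$$
There are $O(\log M)$ dyadic values of $n$. With probability tending to one, $e^{U_n}$ and $V_n$ are at most $\log^2M$ for all of them. Together with $\gamma_t(1)\le C$ for $t<t_0$, this proves (b). Part (c) follows from (10) for a bounded number of dyadic values of order $1/\varepsilon$. ∎

### B.3 The Limit Equation

Let $z_t=k_t(0,y_t)$ be the score, and set
$$Y_t=\sqrt\varepsilon\sum_{s\le t}z_s,\qquad A_t=\varepsilon\sum_{s\le t}F_s(\xi_s),\qquad G_t(u)=e^{-u^\top Y_t+u^\top A_tu/2}.$$
Write $Q:\nabla^2\phi=\operatorname{tr}(Q\nabla^2\phi)$.

**Lemma B.5.** *For each $\phi\in C_c^\infty(\mathbb R^d)$, uniformly in $t$,*
$$\rho_t(\phi G_t)=p_0(0)\int\phi\,du+\frac\varepsilon2\sum_{s<t}\rho_s\big(Q_{s+1}:\nabla^2(\phi G_s)\big)+o_P(1).$$

*Proof.* The mean of $\rho_0(\phi)$ tends to $p_0(0)\int\phi$. Its variance is $O(\varepsilon^{-d/2}/M)$, which tends to zero.

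Stop when $|Y_t|>K$, when $\rho_t(e^{-|u|})>K$, or when the bound in Lemma B.4(b) fails. By Doob's inequality and Lemma B.4, the probability of stopping is small for large $K$ and $M$. Until then, $\phi G_t$ and its first three derivatives are bounded by $Ce^{-|u|}$, with $C$ depending on $K$ and $\phi$. The mass $w_t=\rho_t(1)/M$ of one particle satisfies
$$\sum_tw_t\le\frac{C\log^6M}{M\varepsilon^{\max(1,d/2)}}\to0,$$
where the sum runs over times before stopping. We split the increment at step $t$ into three parts and bound their moments given $\mathcal F_{t-1}$.

*Jittering.* In the variable $u$, the displacements are independent with covariance $\varepsilon Q_t$. This part has mean $\frac\varepsilon2\rho_{t-1}(Q_t:\nabla^2(\phi G_{t-1}))+O(\varepsilon^{3/2})$ and variance $O(w_{t-1})$. The mass on $\operatorname{supp}\phi$ after jittering has a bounded second moment.

*Weighting.* For a particle at $u\in\operatorname{supp}\phi$, write $W_t^m=1+\sqrt\varepsilon z_t^\top u+r^m$. By (6) and Lemma B.1, $|r^m|\le C\eta$. Also $\mathbb E[r^m\mid\mathcal G_t]=0$. Expanding gives
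$$W_t^m\frac{G_t(u)}{G_{t-1}(u)}-1=r^m-\frac\varepsilon2\big[(z_t^\top u)^2-u^\top F_t(\xi_t)u\big]+O(\sqrt\varepsilon\,\eta).$$
The first two terms on the right are centred given $\mathcal G_t$. This part therefore has mean $O(\sqrt\varepsilon\,\eta)$ and second moment $O(\eta^2)$.

*Resampling.* This part is centred by (7). The weights $W_t^m$ are bounded, so its variance is $O(w_{t-1})$.

The errors in the means sum to $O(\eta/\sqrt\varepsilon)$, and the variances sum to $O(\eta^2/\varepsilon+\sum_tw_t)$. Both tend to zero. Apply Doob's inequality and then let $K\to\infty$. ∎

### B.4 Identification of the Limit

**Bounds on the Riccati equation.** The solution of (2) satisfies $0\preceq J(\tau)\preceq C\tau I$. Integrating (2) and using (4) then gives $J(\tau)\succeq(c\tau-C\tau^3)I$ for $\tau\ge\varepsilon t_0$. Once $J$ is positive definite, $\dot P=Q(\tau)-PF(\tau)P\preceq CI$. Hence, for small $\varepsilon$ and with constants independent of $S$,
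$$c\min(\tau,1/\tau)I\preceq J(\tau)\preceq C\tau I,\qquad\tau\ge\varepsilon t_0. \tag{11}$$

**Compactness.** Use the time variable $\tau=\varepsilon t$. After linear interpolation, $A$ and $\int_0^\tau Q(r)\,dr$ are uniformly Lipschitz. The martingale $Y$ has increments $O(\sqrt\varepsilon)$, so it is tight with continuous limits. By Lemmas B.4(a) and B.5, each process $\rho(\phi G)$ is within $o_P(1)$ of a process with Lipschitz constant $O_P(1)$.

Take any subsequence. By passing to a further subsequence and using Skorokhod's representation, we may assume that all these processes converge uniformly, almost surely, for a countable dense family of $\phi$. We may also assume that the errors in Lemma B.5 tend to zero and that the suprema in Lemma B.4(a) and (c) stay bounded. Then $\rho$ converges vaguely, uniformly in time. The coefficients $F(\cdot)$ and $Q(\cdot)$ converge weak-$*$.

We use the same letters for the limits. They satisfy $\sup_\tau\rho_\tau(e^{-|u|})<\infty$ and, for all $\phi\in C_c^2$,
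$$\rho_\tau(\phi G_\tau)=p_0(0)\int\phi\,du+\frac12\int_0^\tau\rho_r\big(Q(r):\nabla^2(\phi G_r)\big)\,dr. \tag{12}$$
This equation contains no stochastic integral. We may therefore fix a path and use test functions that depend on its future.

**Uniqueness.** Fix $\tau$ and $\lambda\in\mathbb R^d$. Solve backwards from $B_\tau=I$, $\lambda_\tau=\lambda$, $a_\tau=0$ the equations
$$\dot B=BQB-F,\qquad\frac d{dr}(\lambda_r+Y_r)=BQ\lambda_r,\qquad\dot a=\tfrac12\big(\operatorname{tr}(QB)-\lambda_r^\top Q\lambda_r\big).$$
In reversed time, the derivatives of $B$ and $B^{-1}$ are bounded above by $F$ and $Q$ respectively. Thus $B$ stays bounded and positive definite.

Put $H_r(u)=\exp(-\frac12u^\top B_ru+\lambda_r^\top u+a_r)$ and $\phi_r=H_r/G_r$. The coefficients of the quadratic $\log\phi_r$ are Lipschitz in $r$, and differentiation gives
$$G_r\,\partial_r\phi_r+\tfrac12Q:\nabla^2H_r=0.$$
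By (12), $r\mapsto G_r\rho_r$ is Lipschitz as a functional on $C^2$ functions with a given compact support. The product rule therefore applies to $\phi_r$ times a smooth cutoff. The Gaussian decay of $H_r$ allows the cutoff to be removed, which yields
$$\rho_\tau\big(e^{-|u|^2/2+\lambda^\top u}\big)=p_0(0)\int H_0\,du.$$
As $\lambda$ varies, this identity determines $\rho_\tau$.

**The Gaussian solution.** Let $J$ solve (2) with the limiting coefficients. Starting from zero, solve
$$\frac d{dr}(j_r-Y_r)=-JQj_r,\qquad\dot\omega=\tfrac12\big(j^\top Qj-\operatorname{tr}(QJ)\big).$$
The function $\varrho_r(u)=p_0(0)\exp(-\frac12u^\top J(r)u+j_r^\top u+\omega_r)$ satisfies $\partial_r(G_r\varrho_r)=\frac12G_r\,Q:\nabla^2\varrho_r$. Integration by parts shows that it solves (12). Since $J\succeq0$, it integrates functions of Gaussian decay uniformly in $r$, so the uniqueness argument applies to it too. Hence $\rho_\tau=\varrho_\tau\,du$. For $\tau>0$, the bound (11) shows that this is a positive multiple of a Gaussian law with covariance $J(\tau)^{-1}$.

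**Conclusion.** By Lemma B.4(c), the masses and the first two moments also converge, uniformly on $[\delta,S]$. In particular, the masses are bounded away from zero there. The solutions of (2) along the subsequence converge uniformly to the limiting $J$, by the Arzelà–Ascoli theorem and uniqueness for (2).

The original subsequence was arbitrary. This proves part (i), together with $\sup_{t\ge\delta/\varepsilon}\mu_t(|\theta|^4)=O_P(\varepsilon^2)$. Part (ii) follows from Lemma B.3 and $\eta=o(\sqrt\varepsilon)$. ∎

## Appendix C. Proof of Theorem 3.2 and Its Consequences

Replace $F$ and $J$ by $Q^{1/2}FQ^{1/2}$ and $Q^{1/2}JQ^{1/2}$, and $Q_t$ by $Q^{-1/2}Q_tQ^{-1/2}$. This preserves (2) and $\operatorname{tr}(PF)$, so we may take $Q=I$. Constants in this appendix do not depend on $S$.

### C.1 Proof of Theorem 3.2

Define $\mathcal E(P,F)=\operatorname{tr}(PF)+\operatorname{tr}R(P)\ge0$. This function is convex in $P$, with gradient $F-q(P)P^{-2}$. For $F\succ0$, the gradient vanishes at $P=\psi'(F)$. Therefore
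$$\Psi(F)=\mathcal E(\psi'(F),F)\le\mathcal E(P,F)\quad\text{for all }P\succ0. \tag{13}$$
The inequality $\Psi(F)\le\mathcal E(P,F)$ extends to singular $F$ by continuity.

By Theorem 3.1(i), (11) and continuity of $q$, we have $Q(\tau)=q(P(\tau))+o_P(1)$ uniformly on $[1,\varepsilon T]$. Thus
$$\dot J=\nabla_P\mathcal E(P,F(\tau))+o_P(1).$$
Put $P^\circ=\psi'(\bar F_T)$ and $\Delta=\operatorname{tr}(P^\circ J)-\log\det(P^\circ J)-d\ge0$. The argument is pathwise, so $P^\circ$ may depend on the whole run. By (4), Lemma B.1 and (11), the matrices $P^\circ$ and $J(1)$ and their inverses are bounded. Hence $\Delta(1)\le C$. Convexity gives
$$\dot\Delta=\operatorname{tr}\big((P^\circ-P)\dot J\big)\le\mathcal E(P^\circ,F(\tau))-\mathcal E(P,F(\tau))+o_P(1).$$
Integrate, using that $\mathcal E$ is nonnegative and affine in $F$:
$$\int_1^{\varepsilon T}\mathcal E(P(\tau),F(\tau))\,d\tau\le\varepsilon T\,\Psi(\bar F_T)+C+o_P(1). \tag{14}$$

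For a lower bound, recall that $\xi_t$ maximizes $\hat{\mathcal I}_t$. By Theorem 3.1(ii), uniformly for $t\ge1/\varepsilon$,
$$\operatorname{tr}\big(P(\varepsilon t)F_t(\xi_t)\big)\ge\max_{\xi\in\Omega_t}\operatorname{tr}\big(P(\varepsilon t)F_t(\xi)\big)-o_P(1).$$
On a block contained in $[1,\varepsilon T]$, the matrix $P$ differs from its initial value $P_i$ by $o(1)$. By (13), the average of $\mathcal E(P(\tau),F(\tau))$ over that block is at least
$$\max_{F\in\mathcal K_i}\mathcal E(P_i,F)-o_P(1)\ \ge\ \max_{F\in\mathcal K_i}\Psi(F)-o_P(1), \tag{15}$$
uniformly in $i$. The remaining blocks form a fraction $1/S+o(1)$ of the total, and $\Psi$ is bounded on them. Combining (14) and (15) proves the theorem. ∎

### C.2 Proof of Corollary 3.3

The matrix $\bar F_T$ is within $O(1/T)$ of the compact convex set $\mathcal K$. Theorem 3.2 gives $\Psi(\bar F_T)\ge\Psi(F^\star)-C/S-o_P(1)$. Continuity and strict concavity of $\Psi$ give the convergence.

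For $x\in[1/\kappa,\kappa]$ we have $q_p(x)/x^2=x^{-1/(1-p)}$. Outside this interval $q_p$ is locally constant, so $q_p(x)/x^2$ is strictly decreasing everywhere. It follows that $\psi'(\lambda)=\lambda^{p-1}$ on $[\kappa^{-1/(1-p)},\kappa^{1/(1-p)}]$. By (4) and Lemma B.1, this interval contains the spectra of all matrices in $\mathcal K$ when $\kappa$ is large. Then $\Psi-\Phi_p$ is constant on $\mathcal K$. ∎

### C.3 Proof of Proposition 3.5

(i) In the original coordinates, $\Psi(F')=\min_P\{\operatorname{tr}(PF')+\operatorname{tr}(QP^{-1})\}$. When $Q=P^\circ FP^\circ$ and $F'=F$, the minimum is attained at $P^\circ$. For every $F'\in\mathcal K$,
$$\Psi(F')\le\operatorname{tr}(P^\circ F')+\operatorname{tr}(P^\circ F)\le2\operatorname{tr}(P^\circ F)=\Psi(F).$$

(ii) Take $Q=I$. Optimality of $F^\star$ gives $\operatorname{tr}((F^\star)^{-1/2}F)\le\operatorname{tr}\,(F^\star)^{1/2}$ for all $F\in\mathcal K$. By the arithmetic–geometric mean inequality,
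$$(\det F)^{1/d}\le(\det F^\star)^{1/(2d)}\,\frac{\operatorname{tr}\,(F^\star)^{1/2}}d.$$
Rearranging proves the bound.

(iii) With $Q=I$, we have $\mathcal E(P,F)=\operatorname{tr}(PF)+\operatorname{tr}J$. By (14) and (15), its integral over $[1,\varepsilon T]$ is $S\Psi(F^\star)+O(1)+o_P(1)$. By (2), $\operatorname{tr}(PF)-\operatorname{tr}J$ is the derivative of $\log\det J$, so its integral is $O(\log S)$ by (11). Theorem 3.1(ii) now gives
$$\sum_{1/\varepsilon\le t\le T}\hat{\mathcal I}_t(\xi_t)=\frac12\int_1^{\varepsilon T}\operatorname{tr}(PF)\,d\tau+o_P(1)=\frac S4\Psi(F^\star)+O(\log S)+o_P(1).$$
Finally, $\Psi(F^\star)=2\operatorname{tr}\,(F^\star)^{1/2}$. ∎

## Appendix D. Proof of Proposition 3.4

For $b\ge t_0$, the batched model satisfies Assumption A.1 with constants depending on $b$. It satisfies Assumption A.3 by the chain rule for the KL divergence. Below, $c$ and $C$ do not depend on $b$.

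Fix the designs in a batch. Let $z_h(y_{1:b})$ be the score of its observations given a preceding history $h$. Write $r_h$ for the predictive density of the first state of the batch, and $\Lambda_k(x)=p(y_{k:b}\mid x_k=x)$. Then $z_h$ is an average of $\nabla_\theta\log r_h+\nabla_\theta\log\Lambda_1$ under a probability measure on states.

The first term has mean zero under $r_h$, and it has bounded oscillation by the proof of Lemma B.1. It is therefore bounded. The second term has bounded oscillation, by the same contraction argument applied to
$$\Lambda_k(x)=g(y_k\mid x)\int f(x'\mid x)\Lambda_{k+1}(x')\,dx'.$$
Consequently $|z_h-z_{h'}|\le C$ for any two histories, any observations and any batch length.

Couple a batch that follows $h$ with one that follows the empty history. Since $f\ge c_0$, their states and observations can be made to agree after a time $\nu$ with $\mathbb E\nu^2\le C$. The first $\nu$ increments of each score are bounded, and the preceding bound applies to the remainder. The two scores thus differ by at most $C(1+\nu)$. Each is centred with second moment $O(b)$, so their covariances differ by $O(\sqrt b)$.

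Apply Theorem 3.2 to the batched model, with blocks of one batch. We have shown that every $\mathcal K_i/b$ is within Hausdorff distance $Cb^{-1/2}$ of $\mathcal K^{(b)}$. Hence $\bar F_T/b$ is within $Cb^{-1/2}$ of some $F'\in\mathcal K^{(b)}$.

By (4), all these normalized matrices lie between $cI$ and $CI$. On that set, $\Phi(F)=\Phi_p(Q^{1/2}FQ^{1/2})$ is Lipschitz and strongly concave. For large $\kappa$, $\Psi(bF)$ is an increasing affine function of $\Phi(F)$ there. Theorem 3.2 therefore gives
$$c\,\|F'-F_b^\star\|^2\le\Phi(F_b^\star)-\Phi(F')\le Cb^{-1/2}+C_{b,\kappa}/S+o_P(1).$$
Taking $S\ge C_{b,\kappa}\sqrt b$ completes the proof. ∎
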